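# A Cube-Root Threshold for the Stability of Marginal Limits

Claude

*Autonomous unpublished manuscript*

**Summary.** A Markov chain with an improper invariant measure can have a subchain that converges in distribution. Lavine's marginal ergodic theorem finds some such limits from the behavior of the kernel outside bounded sets. We test how far this approach can go by raising the holding probability at one state of the underlying chain. For irreducible, aperiodic, null recurrent chains on a countable space we show that *(a)* a marginal probability converging at rate $O(n^{-1/3})$ from each starting state keeps its limit, and no rate is needed if the chain is reversible; *(b)* no rate $\omega_n n^{-1/3}$ with $\omega_n\to\infty$ suffices in general; and *(c)* the set of added holding probabilities for which the limit exists can be any $F_{\sigma\delta}$ subset of $[0,1)$, and nothing else. For instance, the limit may exist exactly when the added probability is rational. We also show that every aperiodic, null recurrent renewal sequence has variation $o(n^{1/3})$ up to time $n$, and that this bound is best possible.

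## 1. Background

Liu and Wu [1999], Meng and van Dyk [1999] and Hobert [2001] give conditions under which a sampler $Z(n)=(X(n),Y(n))$ with an improper invariant measure has a convergent subchain $X(n)$. Lavine [2003] uses a renewal argument to bound the upper and lower limits of $\Pr[X(n)\in B]$, without asking that $X(n)$ be Markov.

In most of Lavine's examples $Y(n)$ is a Markov chain with kernel $K$ on a countable set, and $X(n)\sim\mathrm{Bern}(f(Y(n)))$. Starting from $y$, we then have $\Pr[X(n)=1]=K^nf(y)$. We study $K^nf$ for bounded $f$. This covers any subchain of a countable chain, since $K$ may be the kernel of the whole chain and $f$ an indicator. **Throughout, kernels are irreducible, aperiodic and null recurrent.**

**Example 1** In Lavine's Example 4, $Y$ moves by $-1,0,1$ with probabilities $.4,.2,.4$, and $f(y)=.5+1/(|y|+2)$. He obtains the limit $\mathrm{Bern}(.5)$ by discarding larger and larger bounded sets, and concludes that such sets have no influence on it.

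**Example 2** His Example 8 has the same $Y$, with $f=1/3$ on the negative integers and $f=2/3$ elsewhere. Sample frequencies oscillate, but symmetry gives $K^nf(y)=1/2+O(n^{-1/2})$. Now change the probabilities at $y=0$ to $.2,.2,.6$. Three quarters of the excursions become positive, and the limit becomes $7/12$.

In Example 2 a bounded set matters because it chooses between two routes to infinity. To exclude that effect, fix a state $o$ and, for $0\le\epsilon<1$, put
$$K_\epsilon(o,\cdot)=\epsilon\delta_o+(1-\epsilon)K(o,\cdot),\qquad K_\epsilon(y,\cdot)=K(y,\cdot)\quad (y\ne o).$$
The new chain follows the same routes and merely pauses at $o$. Its invariant measure, whose mass is infinite, changes only at $o$. The probability of being at $o$ still tends to zero. One would expect a marginal limit to survive such a change.

Section 2 proves that it survives if the error is $O(n^{-1/3})$ or the chain is reversible. Section 3 shows that this rate cannot be relaxed, and determines which sets of $\epsilon$ can be the set where the limit exists. The examples satisfy Lavine's Conditions I–III. Consequently, even under those conditions, no criterion that ignores the holding probability at one state can be necessary and sufficient for a marginal limit.

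Modifications on a bounded set have been studied by Craiu et al. [2015], who ask whether an ergodic chain remains bounded in probability. Our question turns instead on the variation $\sum_{k\le n}|u_k-u_{k-1}|$ of an aperiodic renewal sequence. This variation is bounded when the mean lifetime is finite (Erdős, Feller and Pollard [1949]). It is also bounded for reversible chains, by the spectral representation of Kendall [1959]. The question whether it is always bounded goes back to Kingman [1972]; see also Aaronson [2013], who studies a weaker smoothness property. Theorems 1 and 3 show that it can be unbounded and give its exact worst-case order, of which we know no earlier determination.

Two devices in Section 2 are borrowed. The extraction of fair coins from the lifetimes is due to Mineka [1973] and McDonald [1979], and estimate (3) is of the type introduced by Chung and Fuchs [1951]. The damped echoes caused by a lifetime of fixed length, which Section 3 exploits, are familiar in the theory of regenerative phenomena (Kingman [1972]). Hahn [1919] and Sierpiński [1921] characterized the convergence sets of arbitrary sequences of continuous functions. Theorem 4 says that the special functions $\epsilon\mapsto K_\epsilon^nf(o)$ already produce all of those sets.

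## 2. A Stability Theorem

Sequences are indexed by $n\ge0$ and vanish at negative indices. We write $*$ for convolution and $\Delta v_n=v_n-v_{n-1}$. A distribution $F$ has masses $F\{k\}$ and generating function $F(s)$, and its renewal sequence is $\sum_{i\ge0}F^{*i}$. The Binomial$(N,1/2)$ distribution is $\mathrm{Bin}_N$. The constant $C$ may change from line to line.

**Theorem 1** *Let $F$ be a distribution on the positive integers with infinite mean, whose support has greatest common divisor $1$. Its renewal sequence $u$ satisfies*
$$\sum_{k=0}^n\frac{|u_k-u_{k-1}|}{(n-k+1)^{1/3}}\longrightarrow0. \tag{1}$$
*In particular, $\sum_{k\le n}|u_k-u_{k-1}|=o(n^{1/3})$.*

The proof rests on the following estimate, which needs no regularity of the tail.

**Lemma 1** *Let $G$ be a distribution on $\{0,1,\dots\}$ with infinite mean that charges two consecutive integers, and let $u$ be its renewal sequence. Then*
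$$\eta(N)=(N+1)^{1/4}\,\|\mathrm{Bin}_N*\Delta u\|_2$$
*is finite for every $N\ge0$ and tends to zero.*

**Proof of Lemma 1.** Let $\tau\sim G$ and $\psi(t)=1-G(e^{it})$. Then $\operatorname{Re}\psi(t)>0$ for $0<|t|\le\pi$. For $0<\delta\le1$ put
$$r=\Pr[\tau>1/\delta],\qquad m=\mathbf E[\tau;\ \tau\le1/\delta].$$
Let $0<t\le\delta$. On $\{\tau\le 1/\delta\}$ we have $\sin t\tau\ge t\tau/2$. On the complement we use Cauchy–Schwarz and $\sin^2x\le2(1-\cos x)$. This gives
$$tm/2\le|\psi(t)|+\bigl(2r\operatorname{Re}\psi(t)\bigr)^{1/2}.$$
Squaring and using symmetry,
$$\frac{m^2t^2}{4|\psi(t)|^2}\le2+4r\operatorname{Re}\frac1{\psi(t)},\qquad 0<|t|\le\delta. \tag{2}$$

For $0<\lambda<1$ let $u^\lambda=\sum_i\lambda^iG^{*i}$. Its transform $1/(1-\lambda G(e^{it}))$ has positive real part. Integrate that real part against the Fejér kernel of order $L=\lfloor1/\delta\rfloor$, which is at least $L/2$ on $[-\delta,\delta]$. The result is at most $2\pi\sum_{n<L}u_n$. This is at most $2\pi/r$, because the renewals before time $L$ end with the first lifetime exceeding $1/\delta$, if not sooner. Fatou's lemma now yields
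$$\int_{-\delta}^{\delta}\operatorname{Re}\frac1{\psi(t)}\,dt\le\frac{C\delta}{r}. \tag{3}$$

Let $I(\delta)$ be the integral of $t^2/|\psi(t)|^2$ over $|t|\le\min(\delta,\pi)$. By (2) and (3), $I(\delta)\le C\delta/m^2$ for small $\delta$. Since the mean is infinite, $I(\delta)=o(\delta)$ as $\delta\to0$. Also $I(\delta)\le C\delta$ for every $\delta>0$.

Finally, $|1-\lambda G(e^{it})|\ge\lambda|\psi(t)|$ and $\cos^2(t/2)\le e^{-t^2/4}$ on $[-\pi,\pi]$. Apply Parseval's identity to $\mathrm{Bin}_N*\Delta u^\lambda$ and let $\lambda\uparrow1$ to obtain
$$\|\mathrm{Bin}_N*\Delta u\|_2^2\le\int_{-\pi}^{\pi}e^{-Nt^2/4}\frac{t^2}{|\psi(t)|^2}\,dt<\infty.$$
For $N\ge1$ the integral is at most $\sum_{l\ge0}e^{-l^2/4}I((l+1)/\sqrt N)$, which is $o(N^{-1/2})$ by dominated convergence. ∎

**Proof of Theorem 1.** Write $W_n(v)=\sum_{k\le n}|v_k|(n-k+1)^{-1/3}$. If $W_n(v)\to0$ and $\nu$ is a finite measure on the nonnegative integers, then $W_n(\nu*v)\to0$.

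Let $F_0=(\delta_0+F)/2$. Some convolution power $G=F_0^{*h}$ charges two consecutive integers, and
$$\frac1{1-F(s)}=\frac{1+F_0(s)+\dots+F_0(s)^{h-1}}{2(1-G(s))}.$$
So it suffices to prove (1) when $u$ is the renewal sequence of $G$.

Represent i.i.d. lifetimes from $G$ as $\tau_i'+\xi_i\zeta_i$. Here the pairs $(\tau_i',\xi_i)$ are i.i.d., $\tau_i'$ is a nonnegative integer, $\xi_i$ is Bernoulli with positive mean, and the $\zeta_i$ are independent fair coins, independent of the pairs. Put
$$S_i=\sum_{l\le i}\tau_l',\qquad N_i=\sum_{l\le i}\xi_l,\qquad \Lambda=\sup_{i\ge0}\frac{i+1}{N_i+1}.$$
Hoeffding's inequality and a union bound show that $\Lambda$ has an exponential tail.

Fix $R\ge2$, take $n\ge R$, and let
$$\sigma=\min\{i\ge1:S_i+Ri^{3/2}\ge n\}.$$
This is a bounded stopping time that does not depend on the coins. It tends to infinity almost surely as $n\to\infty$. Splitting the renewals at index $\sigma$ and averaging over the coins gives
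$$\Delta u=\mathbf E\Bigl[\sum_{0\le i<\sigma}\delta_{S_i}*\Delta\mathrm{Bin}_{N_i}\;+\;\delta_{S_\sigma}*\mathrm{Bin}_{N_\sigma}*\Delta u\Bigr]. \tag{4}$$

The terms with $i<\sigma$ are supported on $k\le S_{\sigma-1}+\sigma$. There $n-k+1\ge R\sigma^{3/2}/6$, by the minimality of $\sigma$ (or by $n\ge R$, if $\sigma=1$). Since $\|\Delta\mathrm{Bin}_N\|_1\le C(N+1)^{-1/2}$, these terms contribute to $W_n$ at most
$$CR^{-1/3}\sigma^{-1/2}\sum_{i<\sigma}(N_i+1)^{-1/2}\le CR^{-1/3}\Lambda^{1/2}.$$
The last term in (4) is supported on $k\ge n-R\sigma^{3/2}$. By Cauchy–Schwarz it contributes at most
$$C(R\sigma^{3/2})^{1/6}\|\mathrm{Bin}_{N_\sigma}*\Delta u\|_2\le CR^{1/6}\Lambda^{1/4}\eta(N_\sigma).$$
The expectation of this bound tends to zero by Lemma 1 and dominated convergence. Hence $\limsup_n W_n(\Delta u)\le CR^{-1/3}$, with $C$ free of $R$. Let $R\to\infty$. ∎

We can treat somewhat more than a change of one holding probability. Suppose that there is a matrix $M$ with finitely many nonzero entries such that
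$$K'-K=M(I-K). \qquad\text{Condition L}$$
The kernel $K'=K_\epsilon$ satisfies Condition L with the single entry $M(o,o)=\epsilon$, and it is reversible whenever $K$ is.

**Theorem 2 (Stability Theorem)** *Let $K$ and $K'$ be irreducible, aperiodic, null recurrent kernels on a countable set that satisfy Condition L. Let $f$ be bounded, with $K^nf(y)\to q$ for every $y$. Suppose that either*

*(a) $K^nf(y)-q=O(n^{-1/3})$ for every $y$, with constants that may depend on $y$, or*

*(b) $K'$ is reversible.*

*Then $(K')^nf(y)\to q$ for every $y$.*

**Proof of Theorem 2.** We may take $q=0$. Fix $y$, and put $e^w_n=(MK^nf)(w)$ and $v^w_n=(K')^n(y,w)$. The identity
$$(K')^n-K^n=\sum_{k<n}(K')^k(K'-K)K^{n-1-k}$$
and Condition L give
$$(K')^nf(y)-K^nf(y)=\sum_w\bigl[v_n^we_0^w-(\Delta v^w*e^w)_n\bigr],$$
where only finitely many $w$ contribute.

Null recurrence gives $v_n^w\to0$. Moreover $v^w=\nu*u$, where $\nu$ is the distribution of the hitting time of $w$ and $u_n=(K')^n(w,w)$. It therefore suffices to show that $(\Delta u*e^w)_n\to0$. Under *(a)* this follows from Theorem 1.

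Under *(b)*, $u_n=\int x^n\,\varphi(dx)$ for a probability measure $\varphi$ on $[-1,1]$. If $F$ is the distribution of the return time to $w$, then
$$\int\frac{\varphi(dx)}{1+sx}=\frac1{1-F(-s)}.$$
By aperiodicity this stays bounded as $s\uparrow1$. Thus
$$\sum_{n\ge1}|\Delta u_n|\le1+2\int\frac{\varphi(dx)}{1+x}<\infty.$$
Since $e_n^w\to0$, the result follows. ∎

## 3. Two Instability Theorems

Both theorems use one construction, which we describe first.

### The chain

Let $F$ be a distribution on the positive integers with infinite mean and $F\{1\}\ge1/2$. Write $r_y=\sum_{k>y}F\{k\}$. On $\{0,1,\dots\}$ define
$$K(y,y+1)=r_{y+1}/r_y,\qquad K(y,0)=1-r_{y+1}/r_y,$$
and take $o=0$. This chain is irreducible, aperiodic and null recurrent, and its return time to $0$ has distribution $F$.

Given a sequence $d$ with $d_0=0$ and $|d_y|\le3r_y$, put
$$f(y)=\frac12+\frac{d_y}{18r_y}\in[1/3,2/3].$$
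With $X(n)\sim\mathrm{Bern}(f(Y(n)))$, Lavine's Conditions I–III hold for every $K_\epsilon$. In his notation, take $V=\mathcal Z$, $n_0=1$, $\varphi=\mathrm{Bern}(.5)$ and $p=1/2$.

Use the parameter $c=\epsilon/(1-\epsilon)\in[0,\infty)$, and define
$$\Psi_c(s)=1-F(s)+c(1-s),\qquad \sum_nu^c_ns^n=1/\Psi_c(s).$$
Under $K_\epsilon$ the return time has distribution $(F+c\delta_1)/(1+c)$, whose renewal sequence is $(1+c)u^c$. In particular $0\le u^c_n\le1$ and $(u^c*r)_n\le1$. Decomposing at the last visit to $0$ gives
$$K_\epsilon^nf(0)-\tfrac12=\tfrac1{18}(u^c*d)_n. \tag{5}$$

It is enough to start at $0$. By Orey [1962], $K_\epsilon^nf(y)-K_\epsilon^nf(0)\to0$ for any irreducible, aperiodic, recurrent chain and bounded $f$. Rates also transfer. Because the chain moves up by only one step at a time, induction on $y$ shows that $K^nf(y)-1/2$ is a fixed linear combination of the numbers $K^{n+l}f(0)-1/2$, $0\le l\le y$.

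### The lifetime distribution

Let $\mathcal E$ be a standard exponential variable, and let $L(a,W)$ be the distribution of $a+\lceil W\mathcal E\rceil$. We start with $\delta_1$ and $T_0=1$. Stage $j=1,2,\dots$ makes two transfers of mass from the point $1$:

*(i)* mass $p_j$ is given the distribution $L(a_j,2T_{j-1})$;

*(ii)* mass $\rho_j$ is given the distribution $L(0,2T_j)$.

Let $F_j$ be the distribution after *(i)*, $F_j'$ the distribution after *(ii)*, and $F$ the limit. Put $F_0'=\delta_1$. We require $p_1\le1/4$, and that each term of $p_1,\rho_1,p_2,\rho_2,\dots$ be at most half its predecessor. Then $F\{1\}\ge1/2$, the mass transferred after $F_j$ is at most $2\rho_j$, and
$$r_n\ge\sum_j\rho_je^{-n/T_j}. \tag{6}$$

Stage $j$ has a prescribed target $c_j\ge0$. We first choose $p_j>0$ small and then the integer $a_j$ large. Only finitely many requirements will be placed on each. Limits as $a_j\to\infty$ are taken with all earlier choices fixed.

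Let $\Gamma=L(0,2T_{j-1})$ and consider
$$t\longmapsto1-F'_{j-1}(e^{it})+p_j\bigl(e^{it}-e^{-i\kappa t}\Gamma(e^{it})\bigr)+c_j(1-e^{it}).$$
This function is smooth, vanishes at $0$, and does not involve $a_j$. Its derivative at $0$ is purely imaginary and depends on $\kappa$ through the term $ip_j\kappa$. Choose the real number $\kappa=\kappa_j$ that makes the derivative vanish, and put
$$\theta_j=\frac{2\pi}{a_j+\kappa_j}.$$
Since $e^{ia_j\theta_j}=e^{-i\kappa_j\theta_j}$, there is a constant $A_j\ge1$, free of $a_j$, such that
$$|1-F_j(e^{i\theta_j})+c_j(1-e^{i\theta_j})|\le A_j\theta_j^2. \tag{7}$$

We shall take either $\rho_j=A_j\theta_j^2$, or $\rho_j=w_j\theta_j$ with $w_j>0$ prescribed. In both cases $\rho_j\ge A_j\theta_j^2$ for large $a_j$, and $\rho_j\to0$ as $a_j\to\infty$. Finally put
$$T_j=a_j/\rho_j,\qquad s_j=e^{-1/T_j+i\theta_j},\qquad h^j_n=\operatorname{Im}s_j^n,$$
and let $H_j$ be the generating function of $h^j$.

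As $a_j\to\infty$ we have $T_j\theta_j\to\infty$ and $|1-s_j|/\theta_j\to1$, while the mean of $F_j$ is $p_ja_j+O(1)$. So we may require that
$$\theta_j\le1,\quad \tfrac34\theta_j\le|1-s_j|\le2\theta_j,\quad T_j\theta_j\ge j,\quad T_j\ge4T_{j-1},\quad a_j\ge j\sum_{i<j}a_i,$$
and that the mean of $F_j$ be at most $a_j-c_j$. The mean of $F_j'$ is at least $2\rho_jT_j=2a_j$, so $F$ has infinite mean.

**Lemma 2** *The construction has the following properties.*

*(a) $|\Psi_{c_j}(e^{i\theta_j})|\le5\rho_j$ and $|\Psi_{c_j}(s_j)|\le6\rho_j$.*

*(b) Let $\gamma_0=1$, and let $\gamma_j>0$ be defined at stage $j$, with $\gamma_j\to0$ and $\gamma_jT_j\to\infty$ as $a_j\to\infty$. If each $a_j$ is large enough, then $\gamma_j\le\gamma_{j-1}/100$ and*
$$\Bigl|\sum_{i\ge1}\gamma_iH_i(s_j)\Bigr|\ge\gamma_jT_j/10\quad\text{for every }j.$$

*(c) If a sequence $x_n$ converges, then $T_j^{-1}\sum_nx_ns_j^n\to0$ as $j\to\infty$.*

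**Proof of Lemma 2.** *(a)* The expression in (7) is at most $\rho_j$. The function $1-F_j(s)+c_j(1-s)$ has derivative at most $a_j$ in modulus on the unit disc. Moving from $e^{i\theta_j}$ to $s_j$ therefore changes it by at most $a_j/T_j=\rho_j$. Replacing $F_j$ by $F$ changes it by at most $4\rho_j$.

*(b)* We have
$$2iH_j(s_j)=\frac1{1-s_j^2}-\frac1{1-|s_j|^2}.$$
The first fraction is $O(1/\theta_j)=o(T_j)$ and the second is at least $T_j/2$. Thus $|H_j(s_j)|\ge T_j/5$ for large $a_j$. The terms with $i<j$ total at most $\sum_{i<j}\gamma_iT_i$, which we can make less than $\gamma_jT_j/20$. Since $|H_i(s_j)|\le T_j$, the terms with $i>j$ total at most $\gamma_jT_j/99$.

*(c)* If $x_n\to x$, the sum is $x/(1-s_j)+o(T_j)$, and $T_j|1-s_j|\to\infty$. ∎

### The rate cannot be relaxed

**Theorem 3** *Let $\omega_n>0$ tend to infinity. There are an irreducible, aperiodic, null recurrent kernel $K$ on $\{0,1,\dots\}$ and a function $f$ with values in $[1/3,2/3]$ such that, with $o=0$ and for every $y$,*

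*(a) $K^nf(y)=1/2+O(\omega_nn^{-1/3})$, and*

*(b) $K_\epsilon^nf(y)$ has no limit, for every rational $\epsilon\in(0,1)$.*

*Moreover, the renewal sequence $u_n=K_{1/2}^n(0,0)$ satisfies*
$$\limsup_{n\to\infty}\ \frac{\omega_n}{n^{1/3}}\sum_{k\le n}|u_k-u_{k-1}|=\infty.$$

**Proof of Theorem 3.** By passing to a smaller sequence we may assume that $\omega_n\le\omega_{n+1}\le2\omega_n$, so that the rate transfers from $0$ to other starting states. Let $(c_j)$ list the positive rationals, each infinitely often. Take
$$\rho_j=A_j\theta_j^2,\qquad\gamma_j=\frac{\rho_j}{c_j\theta_j}.$$
As $a_j\to\infty$ we have $\gamma_j\to0$ and $\gamma_j^3T_j\to2\pi A_j^2/c_j^3$, so Lemma 2*(b)* applies. We may also require
$$\gamma_jn^{1/3}e^{-n/(2T_j)}\le2^{-j}\omega_n\quad\text{for all }n\ge1. \tag{8}$$
Indeed, the left side is bounded uniformly in $n$ and $a_j$, which settles all but finitely many $n$. For each remaining $n$ it tends to zero as $a_j\to\infty$.

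We prescribe the error of the unmodified chain and then solve for $f$. Put
$$b=\sum_j\gamma_jh^j,\qquad d=(\delta_0-F)*b.$$
Then $d_0=0$ and $u^0*d=b$. So (5) and (8) prove *(a)*, once we check that $|d_n|\le3r_n$.

Fix $n\ge1$ and $j$. The $n$th term of $(\delta_0-F_j)*h^j$ is the imaginary part of
$$s_j^n\bigl(1-F_j(1/s_j)\bigr)+\sum_{k>n}F_j\{k\}s_j^{n-k}. \tag{9}$$
Let $\tau\sim F_j$. Both $\tau$, and $\tau-n$ conditional on $\tau>n$, are stochastically smaller than $\bar\tau=a_j+1+2T_{j-1}\mathcal E$. As $a_j\to\infty$,
$$\mathbf Ee^{\bar\tau/T_j}=1+O(\rho_j).$$
For large $a_j$ the sum in (9) is therefore at most $2r_n$ in modulus. The same estimate gives $|F_j(1/s_j)-F_j(e^{-i\theta_j})|=O(\rho_j)$, so by (7)
$$|1-F_j(1/s_j)|\le c_j\theta_j+O(\theta_j^2)\le2c_j\theta_j.$$

Next consider $(F-F_j)*h^j$. The mass removed from $1$ contributes at most $2\rho_je^{-(n-1)/T_j}\le6r_n$. Every distribution $L=L(a,W)$ added after $F_j$ has $W\ge2T_j$. Writing $\bar L$ for its tail, we have $L\{k\}\le(2/W)e^{(n-k)/W}\bar L(n)$ for $k\le n$. Hence
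$$\sum_{k\le n}L\{k\}e^{-(n-k)/T_j}\le\frac{\bar L(n)}{T_j}\sum_{l\ge0}e^{-l/(2T_j)}\le3\bar L(n).$$
Together the added masses contribute at most $3r_n$. Collecting these bounds and using (6),
$$|d_n|\le\sum_j\bigl(2\rho_je^{-n/T_j}+11\gamma_jr_n\bigr)\le3r_n.$$

For *(b)*, let $c$ be a positive rational and let $B$ be the generating function of $b$. The generating function of $u^c*d$ is $B\Psi_0/\Psi_c$. For large $a_j$,
$$|\Psi_0(s_j)|\ge c_j|1-s_j|-6\rho_j\ge c_j\theta_j/2.$$
At each of the infinitely many $j$ with $c_j=c$, Lemma 2 thus gives
$$\frac1{T_j}\left|\frac{B(s_j)\Psi_0(s_j)}{\Psi_c(s_j)}\right|\ge\frac{\gamma_j}{10}\cdot\frac{c_j\theta_j}{12\rho_j}=\frac1{120}.$$
By Lemma 2*(c)*, the sequence (5) does not converge.

For the last assertion, put $V_n=\sum_{k\le n}|\Delta u^1_k|$. Whenever $c_j=1$,
$$\frac1{12\gamma_j}\le\left|\frac{1-s_j}{\Psi_1(s_j)}\right|\le\sum_n|\Delta u_n^1|e^{-n/T_j}\le\frac1{T_j}\sum_nV_ne^{-n/T_j}.$$
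If $V_n\le Cn^{1/3}/\omega_n$ for all $n\ge1$, then (8) bounds the right side by $1+2C\,2^{-j}/\gamma_j$. This is impossible for large $j$. Since $u=2u^1$, the proof is complete. ∎

### The set where the limit exists

A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets.

**Theorem 4** *For $E\subset[0,1)$ the following are equivalent.*

*(a) $E$ is an $F_{\sigma\delta}$ set.*

*(b) There are an irreducible, aperiodic, null recurrent kernel $K$ on a countable set, a state $o$ and a bounded function $f$ such that $K_\epsilon^nf(o)$ converges exactly when $\epsilon\in E$.*

*In (b) one can take $1/3\le f\le2/3$, with limit $1/2$ for every $\epsilon\in E$.*

**Proof of Theorem 4.** Each $K_\epsilon^nf(o)$ is continuous in $\epsilon$, so Cauchy's criterion shows that *(b)* implies *(a)*. For the converse we use the parameter $c$ and regard $E$ as a subset of $[0,\infty)$.

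*Choosing the targets.* We first find triples $(c_j,w_j,\alpha_j)$, with $c_j\ge0$ and $0<w_j,\alpha_j\le1$, such that
$$c\in E\ \Longrightarrow\ \frac{\alpha_jw_j}{w_j+|c-c_j|}\to0, \tag{10}$$
$$c\notin E\ \Longrightarrow\ \limsup_j\ \alpha_j\mathbf 1\{|c-c_j|\le w_j\}>0. \tag{11}$$

Write the complement of $E$ as $\bigcup_l\bigcap_iO_{l,i}$, where the $O_{l,i}$ are bounded, open in $[0,\infty)$ and decreasing in $i$. Let $\phi_{l,i}(x)$ be the distance from $x$ to the complement of $O_{l,i}$, truncated at $1$. For each $k\ge1$, cover the compact set $\{2^{-k}\le\phi_{l,i}\le2^{1-k}\}$ by finitely many intervals of radius $4^{-k}/i$ with centers in that set. Each center $x$ gives a triple $(x,4^{-k}/i,1/l)$. Add the triples $(0,1,1/l)$, $l\ge1$, to ensure that the list is infinite; they affect neither (10) nor (11).

A point of $\bigcap_iO_{l,i}$ is covered for every $i$, which proves (11). Now let $c\in E$ and fix $l$. If $c\notin O_{l,i}$, the centers at level $k$ are at least $2^{-k}$ from $c$ for every $k$. For each of the finitely many other $i$, this holds for all large $k$. So, apart from finitely many triples with this $l$, the ratio in (10) is at most $2^{-k}/i$. It is always at most $1/l$, and (10) follows.

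Run the construction with these targets and with
$$\rho_j=w_j\theta_j,\qquad\gamma_j=\alpha_j\rho_j,\qquad d=\sum_j\gamma_jh^j.$$
Then $d_0=0$, and $|d_n|\le r_n$ by (6). Lemma 2*(b)* applies because $\gamma_jT_j=\alpha_ja_j$.

*Divergence outside $E$.* If $|c-c_j|\le w_j$, then
$$|\Psi_c(s_j)|\le6\rho_j+w_j|1-s_j|\le8\rho_j.$$
The generating function of $u^c*d$ then has modulus at least $\alpha_jT_j/80$ at $s_j$. By (11) and Lemma 2*(c)*, the sequence (5) diverges for $c\notin E$.

*The contribution of one stage.* Put $x^j_n=\rho_j(u^c*h^j)_n$, so that $u^c*d=\sum_j\alpha_jx^j$. By (6), $|x_n^j|\le(u^c*r)_n\le1$.

For a second bound, let $0=S_0<S_1<\cdots$ be the return times to $0$ under $K_\epsilon$, and put $\chi(t)=e^{-(n-t)/T_j}\mathbf 1\{t\le n\}$. Independence of the increments gives
$$\Psi_c(e^{-i\theta_j})\sum_tu_t^c\chi(t)e^{-i\theta_jt}=\mathbf E\sum_{l\ge0}\chi(S_l)\bigl(e^{-i\theta_jS_l}-e^{-i\theta_jS_{l+1}}\bigr).$$
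The weights $\chi(S_l)$ increase within $[0,1]$ until they vanish, so summation by parts bounds the right side by $2$. Thus $|x_n^j|\le2\rho_j/|\Psi_c(e^{i\theta_j})|$. Lemma 2*(a)* gives $|\Psi_c(e^{i\theta_j})|\ge|c-c_j|\theta_j/2-5\rho_j$. Combining the two bounds,
$$\sup_n|x_n^j|\le\frac{Cw_j}{w_j+|c-c_j|}, \tag{12}$$
where $C$ is an absolute constant.

*Only two stages matter at any time.* Suppose that stage $j$ is complete, and let $m\ge2a_j$ be the mean of $F_j'$. The function $c+(1-F_j'(s))/(1-s)$ is analytic beyond the unit circle. It has no zero in the closed disc, because $F'_j\{1\}>0$. Consequently
$$\frac1{1-F_j'(s)+c(1-s)}=\frac1{(m+c)(1-s)}+\sum_nv_n^cs^n,$$
where, by compactness, $|v_n^c|\le C_j\lambda_j^n$ for all $c\in[0,j]$, with $\lambda_j<1$.

Call the left side $U'$, and put $U=1/\Psi_c$ and $Q=F_j'-F$. Then $U=U'-U'QU$. The coefficients of $Q/(1-s)$ are nonnegative, and those of $Q$ have absolute sum at most $4p_{j+1}$. Choosing $p_{j+1}$ small therefore ensures that
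$$u_n^c\le\frac1{m+c}+|v_n^c|+4p_{j+1}\|v^c\|_1\le\frac1{a_j}+C_j\lambda_j^n,\qquad c\le j.$$

Now $\rho_i\|h^i\|_1\le a_i$ and $\sum_{i<j}a_i\le a_j/j$. So there is a time $n_j>n_{j-1}$, determined by the first $j$ stages, such that
$$\sum_{i<j}|x_n^i|\le2/j\qquad(n\ge n_j,\ c\le j).$$
Choosing $p_{j+2}$ small also ensures that
$$\sum_{i\ge j+2}|x_n^i|\le2n_{j+1}\rho_{j+2}\le1/j\qquad(n\le n_{j+1}).$$
Hence, for $c\le j$ and $n_j\le n\le n_{j+1}$,
$$|(u^c*d)_n|\le\alpha_j|x_n^j|+\alpha_{j+1}|x_n^{j+1}|+3/j.$$
For $c\in E$ the right side tends to zero by (10) and (12). ∎

## 4. Discussion

The exponent has a simple informal explanation. Transfer *(i)* makes the returns to $0$ cluster around multiples of a period of order $a$. Each return adds a timing error of bounded variance, so the clusters persist for about $a^2$ returns, or $a^3$ steps. A long excursion from transfer *(ii)* records the phase at which it began, and $f$ reads that phase. If the holding probability is not the targeted one, the phase slips by a full turn every $a$ returns or so. Averaging over about $a$ such turns reduces the signal to order $1/a$, which is $n^{-1/3}$ at time $n=a^3$.

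**Example 3** Take $E=\{0\}$ in Theorem 4. The subchain converges to $\mathrm{Bern}(.5)$, but every added pause at one state of $Y$ destroys the limit. Take instead $E$ to be the rationals in $[0,1)$, or the irrationals. Then arbitrarily small changes of $\epsilon$ both create and destroy the limit.

Limits of this kind are beyond the method by which Lavine closes the gap between his bounds. His Examples 5–7 discard bounded sets or lengthen the step, and each has the property
$$\lim_{k\to\infty}\ \limsup_{y\to\infty}|K^kf(y)-q|=0, \tag{13}$$
where $y\to\infty$ means that $y$ leaves every finite set.

Property (13) implies convergence to $q$ under every $K_\epsilon$. To see this, fix $k$. With probability tending to one, the modified chain is outside a given finite set at time $n$ and avoids $o$ during the next $k$ steps. It can then be coupled with the original chain for those steps. Letting $n$ and then $k$ tend to infinity proves the claim. Thus (13) fails for the chain of Theorem 3, although that chain converges at a polynomial rate when $\omega_n$ grows slowly.

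**Example 4 (Examples 1 and 2 continued)** Example 1 satisfies (13), and Example 2 does not. Theorem 2 nevertheless shows that both keep their limits when pauses are added at finitely many states. The tilt at $0$ in Example 2 shows that Condition L cannot be replaced by an arbitrary change of finitely many entries.

For a chain on $\{0,1,\dots\}$ that never moves up by more than one step, however, every change of finitely many entries satisfies Condition L. Choose $w$ above all the states involved. For $y<w$, let $g_y$ be the row vector of expected visits before hitting $w$, starting from $y$. It has finite support, and $g_y(I-K)=\delta_y-\delta_w$. Each row of $K'-K$ is a linear combination of these differences. The chains of Section 3 belong to this class. Within it, therefore, $n^{-1/3}$ is the exact threshold for a marginal limit to survive all changes of finitely many entries that keep the chain irreducible, aperiodic and null recurrent.

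## References

J. Aaronson. Rational weak mixing in infinite measure spaces. *Ergodic Theory and Dynamical Systems*, 33:1611–1643, 2013.

K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society*, 6, 1951.

R. V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G. O. Roberts and J. S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Annals of Applied Probability*, 25:3592–3623, 2015.

P. Erdős, W. Feller and H. Pollard. A property of power series with positive coefficients. *Bulletin of the American Mathematical Society*, 55:201–204, 1949.

H. Hahn. Über die Menge der Konvergenzpunkte einer Funktionenfolge. *Archiv der Mathematik und Physik*, 28:34–45, 1919.

J. P. Hobert. Stability relationships among the Gibbs sampler and its subchains. *Journal of Computational and Graphical Statistics*, 10:185–205, 2001.

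D. G. Kendall. Unitary dilations of Markov transition operators, and the corresponding integral representations for transition-probability matrices. In *Probability and Statistics: The Harald Cramér Volume*. Almqvist and Wiksell, Stockholm, 1959.

J. F. C. Kingman. *Regenerative Phenomena*. John Wiley, London, 1972.

M. Lavine. A marginal ergodic theorem. In *Bayesian Statistics 7*. Oxford University Press, 2003.

J. S. Liu and Y. N. Wu. Parameter expansion for data augmentation. *Journal of the American Statistical Association*, 94:1264–1274, 1999.

D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 24:613–619, 1979.

X.-L. Meng and D. van Dyk. Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika*, 86:301–320, 1999.

J. Mineka. A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25:163–170, 1973.

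S. Orey. An ergodic theorem for Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1:174–176, 1962.

W. Sierpiński. Sur l'ensemble des points de convergence d'une suite de fonctions continues. *Fundamenta Mathematicae*, 2:41–49, 1921.
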